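\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\enc}[1]{\langle #1\rangle}

\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\title{Undecidability of Linear Differential Inequalities and of Hybrid $L_\infty\times\ell_\infty$-Control of Linear Impulsive and Switched Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

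\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent Under constant dwell-time, the design of a state-feedback that makes a linear impulsive system positive and achieves a prescribed hybrid $L_\infty\times\ell_\infty$-gain is a convex problem. It is a linear program whose unknowns are functions of a timer on a compact interval, and its polynomial relaxations are asymptotically exact. We prove that this problem is undecidable. We first show that no algorithm decides whether a system of strict inequalities $G\eta(\tau)+H\dot\eta(\tau)<b$ with constant rational coefficients has a solution on $[0,1]$, even for fixed $G$ and $H$ and 41 unknown functions. The proof uses a chattering solution of a convex problem as a clock that fits an entire computation into one unit of time. We deduce that it is undecidable whether a gain below one can be achieved under constant, range or minimum dwell-time, for a positive system with 82 states in which only one disturbance vector varies. The same question is undecidable for periodically switched positive systems with two modes. Stabilizability under the range dwell-time $[1,2]$ is undecidable as well. These results hold for every class of deterministic nonanticipative controllers that contains the positivity-preserving gains that are polynomial in the timer. As a consequence, the degree needed by sum of squares relaxations of the design conditions has no computable bound. The results concern exact feasibility and do not rule out approximation to a prescribed tolerance.
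\end{abstract}

\section{Introduction}

Much of the appeal of linear positive systems is computational. In the time-invariant case, stabilization and $L_\infty$-gain design by positivity-preserving state-feedback are finite linear programs \cite{AitRami,BriatLTI,Rantzer}. For impulsive and switched systems, convexity is retained by letting the Lyapunov function and the controller depend on a timer, that is, on the time elapsed since the last event \cite{Allerhand,BriatConvex,BriatDwell}. Briat \cite{Briat} developed this approach for the hybrid $L_\infty\times\ell_\infty$-gain. Under constant dwell-time, he obtained necessary and sufficient design conditions in the form of linear differential inequalities on a compact interval. He also showed that sum of squares relaxations of such inequalities lose nothing if the degrees may be arbitrarily large.

These results leave a basic question open. When the relaxation fails at some degree, the specification may be infeasible or the degree may be too low. A decision procedure would need a computable degree bound or some other test for infeasibility. One could expect such a test to exist, since the problem is convex, the horizon is bounded and the coefficients may be taken constant. Its discrete-time counterpart on a bounded horizon is an ordinary linear program.

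We show that there is no such test. The main result, Theorem \ref{th:main}, is that one cannot decide, given rational $G$, $H$ and $b$, whether some function $\eta$ satisfies
\begin{equation}\label{eq:LDI}
  G\eta(\tau)+H\dot\eta(\tau)<b,\qquad \tau\in[0,1].
\end{equation}
There are no boundary conditions, and the result is the same for polynomial, smooth and absolutely continuous $\eta$. Since \eqref{eq:LDI} is a diagonal differential linear matrix inequality, the general strict feasibility problem for such inequalities is undecidable too. Three consequences for control are then obtained:
\begin{enumerate}[(i)]
  \item Deciding whether a hybrid $L_\infty\times\ell_\infty$-gain below one can be achieved is impossible under constant, range and minimum dwell-time. The same holds for the feasibility of the constant dwell-time design conditions of \cite{Briat} (Theorem \ref{th:perf}). Their polynomial solutions obey no computable degree bound (Corollary \ref{cor:degree}).
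  \item Stabilizability of a linear positive impulsive system with constant matrices and one jump map is undecidable under the range dwell-time $[1,2]$ (Theorem \ref{th:stab}).
  \item The $L_\infty$-gain design problem is undecidable for positive systems that switch periodically between two modes (Theorem \ref{th:switched}).
\end{enumerate}
In each reduction, either a polynomial timer-dependent gain succeeds and preserves positivity, or every deterministic nonanticipative controller fails. Allowing nonlinear or dynamic controllers, or giving up closed-loop positivity, therefore does not remove the obstruction.

Undecidability is known for several neighboring problems. They include boundedness of matrix products \cite{Blondel}, uniform stability of continuous-time switched systems \cite{Switched}, reachability with nonconvex input sets \cite{Fijalkow}, stability of model predictive control \cite{Lofberg}, existence of polyhedral invariants \cite{Monniaux} and termination of linear constraint loops over the integers \cite{Karimov}. All of these involve an unbounded number of steps or an unbounded time interval. For convex problems on a bounded interval, the closest results are positive. Time-bounded reachability with inputs in a zonotope and no state constraints is conditionally decidable \cite{Dantam}. Continuous linear programs whose constraints do not mix a function with its derivative admit finite simplex-type algorithms \cite{Weiss,Shindin}. To our knowledge, the decidability of \eqref{eq:LDI} had not been settled.

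The proof draws on several earlier ideas. We use a rewriting system in the spirit of tag systems \cite{Cocke} and the usual encoding of words by real numbers \cite{Moore}. The use of Zeno behavior to run infinitely many steps in finite time appears in \cite{Asarin} for systems with piecewise constant derivatives. Our clock is a polyhedral variant, with rational data, of the chattering solution of Fuller \cite{Fuller,Zelikin}. The use of a quadratic quantity to certify that a polyhedral relaxation is tight was suggested by \cite{BenTal}. The difficulty specific to \eqref{eq:LDI} is that its solution set is convex and open, so that neither a branching decision nor a switching time can be imposed. We construct explicit dual certificates showing that no mixture of branches and no perturbation of the clock can imitate a halting computation.\\

\noindent\textbf{Outline.} Section \ref{sec:general} proves the result on \eqref{eq:LDI}. Section \ref{sec:perf} applies it to hybrid performance and discusses relaxations. Stabilization is treated in Section \ref{sec:stab} and switched systems in Section \ref{sec:switched}.\\

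\noindent\textbf{Notations.} Inequalities between vectors or matrices are componentwise, and $\one$ is a vector of ones. The vector $1$- and $\infty$-norms and their induced matrix norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\dist$ is the distance in the $1$-norm. The operator $\col$ stacks its arguments. A square matrix is Metzler if its off-diagonal entries are nonnegative. We use repeatedly that the Bernstein polynomials of a continuous function on a compact interval converge to it uniformly, have the same values at the endpoints, and obey the same constant bounds.

\section{A general undecidability result for linear differential inequalities}\label{sec:general}

We first encode one step of a computation by a convex cost and then construct a clock. The two are combined into a variational problem on $[0,1]$, from which the main result follows.

\subsection{Preliminaries}

A function is called \emph{polyhedral} if it is the maximum of finitely many affine functions with rational coefficients. Such functions are globally Lipschitz. They are closed under sums, maxima, multiplication by positive rationals and composition with rational affine maps. The $1$-norm and the distance to a rational polytope are polyhedral.

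Fix a deterministic one-tape Turing machine with an undecidable halting problem, whose head moves left or right at each transition. Let $\Sigma$ consist of its tape symbols (including the blank $\square$), a marker $\#$, and the \emph{head letters} $(\mathsf q,a)$, where $\mathsf q$ is a state and $a$ is a tape symbol. A head letter is \emph{final} if the machine has no transition for it.

We attach a word $P_\sigma$ to each pair $\sigma\in\Sigma^2$. Suppose that in state $\mathsf q$, reading $a$, the machine writes $a'$ and enters the state $\mathsf q'$. For all tape symbols $c$, set
\begin{equation*}
\begin{array}{lll}
  P_{(\mathsf q,a)c}=a'(\mathsf q',c),& P_{(\mathsf q,a)\#}=a'(\mathsf q',\square)\square\#&\text{if the head moves right,}\\
  P_{c(\mathsf q,a)}=(\mathsf q',c)a',& P_{\#(\mathsf q,a)}=\#\square(\mathsf q',\square)a'&\text{if the head moves left.}
\end{array}
\end{equation*}
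For all other pairs, $P_\sigma=\sigma$. Let $r_\sigma=1$ if the first letter of $\sigma$ is final, and $r_\sigma=0$ otherwise. The \emph{successor} of a word $\sigma\omega'$, with $\sigma\in\Sigma^2$, is $\omega'P_\sigma$.

An \emph{input word} $\omega$ consists of $\#$ followed by a segment of an initial tape that contains the head letter and all nonblank cells, padded so that the length of $\omega$ is odd and at least 3. It is \emph{halting} if the machine halts from this configuration. We set $\omega_{-2}=\omega$, let $\omega_{n+1}$ be the successor of $\omega_n$, and write $\sigma_n$ for the first two letters of $\omega_n$.

\begin{lemma}\label{lem:rewrite}
If $\omega$ is halting, then $r_{\sigma_n}=1$ for infinitely many $n$. Otherwise, $r_{\sigma_n}=0$ for all $n$.
\end{lemma}
\begin{proof}
Read the words cyclically. A step replaces the factor $\sigma_n$ by $P_{\sigma_n}$, so it either leaves the configuration unchanged or performs one transition. The length remains odd and at least 3. While the configuration is unchanged, each step rotates the word by two positions. Since the length is odd, these rotations bring every adjacent pair to the front. Hence the next transition is eventually performed if there is one. If there is none, the final head letter comes to the front infinitely often.
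\end{proof}

\subsection{A convex cost for one step of the computation}

The next result gives a convex cost that rewards the true computation when it halts. When it does not halt, the cost is bounded below, at every pair of vectors, by an expression that will telescope.

\begin{lemma}\label{lem:step}
There exist rationals $\Gamma\ge1$ and $\kappa\in(0,1/8]$ and a polyhedral function $\Lambda:\R^6\times\R^6\to\R$, with $|\Lambda(Z,Z')|\le\Gamma(\|Z\|_1+\|Z'\|_1)$, such that the following holds. For every input word $\omega$ and every $n\ge-2$, one can compute a rational vector $Z_n\in[0,\kappa^{n+2}]^6$ such that:
\begin{enumerate}[(a)]
  \item $\Lambda(Z_n,Z_{n+1})\le-\kappa^{n+2}r_{\sigma_n}$ for all $n\ge-2$.
  \item If $\omega$ is not halting, there exist $\ell_n\in\R^6$, $n\ge0$, with $\|\ell_n\|_\infty\le\Gamma/2$, $\ell_0^\T Z_0=0$ and
  \begin{equation}\label{eq:dual}
    \Lambda(Z,Z')\ge\ell_{n+1}^\T Z'-2\ell_n^\T Z\qquad\text{for all }Z,Z'\in\R^6.
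  \end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Construction.} Identify $\Sigma$ with $\{1,\ldots,m\}$ and let $\beta=4m+1$, $\kappa=2\beta^{-4}$ and $\Gamma=4\beta^4$. Encode a finite or infinite word by
\begin{equation*}
  \enc{a_1a_2\cdots}=\sum_i a_i\beta^{-i}\in[0,1/4].
\end{equation*}
If $\varpi$ is finite with length $|\varpi|$, then $\enc{\varpi\varpi'}=\enc{\varpi}+\beta^{-|\varpi|}\enc{\varpi'}$. Associate with $\varpi$ the point $(\enc{\varpi},\beta^{-|\varpi|})$. When $\varpi$ starts with $\sigma$, the point of its successor is obtained by applying the affine map
\begin{equation*}
  F_\sigma(s,t)=\left(\beta^2(s-\enc{\sigma}+\enc{P_\sigma}t),\ \beta^{2-|P_\sigma|}t\right).
\end{equation*}
Let $\nu(s,t)=\col(1,s,t,s^2,st,t^2)$, and write $\nu(\varpi)$ for the value of $\nu$ at the point of $\varpi$. As $F_\sigma$ is affine, there is a rational matrix $M_\sigma$ with $\nu\circ F_\sigma=M_\sigma\nu$ on $\R^2$. We set $Z_n=\kappa^{n+2}\nu(\omega_n)$, so that $Z_{n+1}=\kappa M_{\sigma_n}Z_n$.

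Let $S_\sigma\subset\{1\}\times[0,1]^5$ be the set of all $\nu(\varpi)$ with $\varpi$ a finite word starting with $\sigma$. Choose a rational $\delta>0$ such that
\begin{equation}\label{eq:delta}
  \delta(\beta^4+\|M_\sigma\|_1)\le1/4\qquad\text{for all }\sigma\in\Sigma^2.
\end{equation}
Tile $\{1\}\times\R^5$ by a rational grid of cubes with side $\delta/5$, and let $\mathcal V_\sigma$ be the finite set of vertices of the cubes that meet $S_\sigma$. The convex hull of $\mathcal V_\sigma$ contains $S_\sigma$, and each point of $\mathcal V_\sigma$ is within distance $\delta$ of a point of $S_\sigma$.

Let $\mathcal D$ be the rational polytope of all $(f,f')\in[-\Gamma,\Gamma]^6\times[-\Gamma,\Gamma]^6$ such that
\begin{equation}\label{eq:D}
  f^\T V+\kappa (f')^\T M_\sigma V\le-r_\sigma\qquad\text{for all }\sigma\in\Sigma^2,\ V\in\mathcal V_\sigma.
\end{equation}
It is not empty, as it contains $f=\col(-1,0,\ldots,0)$, $f'=0$. Define
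\begin{equation*}
  \Lambda(Z,Z')=\max_{(f,f')\in\mathcal D}\left\{f^\T Z+(f')^\T Z'\right\}.
\end{equation*}
This function is polyhedral, satisfies the stated bound and does not depend on $\omega$.\\

\noindent\textbf{Proof of (a).} The pair $(Z_n,Z_{n+1})$ is $\kappa^{n+2}$ times a convex combination of the pairs $(V,\kappa M_{\sigma_n}V)$ with $V\in\mathcal V_{\sigma_n}$. The claim follows from \eqref{eq:D}.\\

\noindent\textbf{Proof of (b).} Let $\pi_n=P_{\sigma_n}P_{\sigma_{n+1}}\cdots$ be the infinite word of all letters appended from step $n$ on, and set
\begin{equation*}
  g_n(s,t)=s+\enc{\pi_n}t-\enc{\omega_n\pi_n}.
\end{equation*}
At the point of a word $\varpi$, this function equals $\enc{\varpi\pi_n}-\enc{\omega_n\pi_n}$. The identities $\pi_n=P_{\sigma_n}\pi_{n+1}$ and $\omega_n\pi_n=\sigma_n\omega_{n+1}\pi_{n+1}$ give $g_{n+1}\circ F_{\sigma_n}=\beta^2g_n$ on $\R^2$. Define $q_n\in\R^6$ by $q_n^\T\nu=g_n^2$. Then $\|q_n\|_\infty\le1$ and $q_n^\T Z_n=0$. Since the values of $\nu$ span $\R^6$, we also have
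\begin{equation}\label{eq:right}
  \beta^4q_n^\T-q_{n+1}^\T M_{\sigma_n}=0.
\end{equation}

Now let $\varpi$ start with $\sigma\ne\sigma_n$. The numbers $\beta^2\enc{\sigma}$ and $\beta^2\enc{\sigma_n}$ are distinct integers and all encodings lie in $[0,1/4]$. Hence $\beta^2|g_n|\ge3/4$ at the point of $\varpi$, whereas $|g_{n+1}|\le1/4$ at the point of its successor. This gives
\begin{equation*}
  (\beta^4q_n^\T-q_{n+1}^\T M_\sigma)\nu(\varpi)\ge\frac9{16}-\frac1{16}=\frac12,
\end{equation*}
and, by \eqref{eq:delta},
\begin{equation}\label{eq:wrong}
  (\beta^4q_n^\T-q_{n+1}^\T M_\sigma)V\ge1/4\qquad\text{for all }\sigma\ne\sigma_n,\ V\in\mathcal V_\sigma.
\end{equation}
Take $\ell_n=2\beta^4q_n$ and $(f,f')=(-2\ell_n,\ell_{n+1})$. The left-hand side of \eqref{eq:D} is then $-4(\beta^4q_n^\T-q_{n+1}^\T M_\sigma)V$. For $\sigma\ne\sigma_n$, it is at most $-1$ by \eqref{eq:wrong}. For $\sigma=\sigma_n$, it is zero by \eqref{eq:right}, and $r_{\sigma_n}=0$ by Lemma \ref{lem:rewrite}. Thus $(f,f')\in\mathcal D$, which proves \eqref{eq:dual}.
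\end{proof}

\subsection{A chattering clock with rational data}

Let $\tau_n=1-2^{-n}$ and $I_n=(\tau_n,\tau_{n+1})$ for $n\ge0$. Vectors of $\R^5$ are indexed modulo 5, with basis $e_0,\ldots,e_4$. Let $p^*(\tau)=e_n$ on $I_n$, and define
\begin{equation*}
  v^*(\tau)=-\int_\tau^1p^*(s)\dd s,\qquad y^*(\tau)=\int_\tau^1(s-\tau)p^*(s)\dd s.
\end{equation*}
Then $\dot y^*=v^*$, $\dot v^*=p^*$ and $y^*(1)=v^*(1)=0$, and both functions have $1$-norm at most one. Let $\Delta=\{p\in\R^5:p\ge0,\ \one^\T p\le1\}$, and let $W$ be the skew-symmetric circulant matrix given by
\begin{equation*}
  (Wy)_i=8(y_{i+1}-y_{i-1})+35(y_{i+2}-y_{i-2}).
\end{equation*}

\begin{lemma}\label{lem:clock}
The following statements hold:
\begin{enumerate}[(a)]
  \item On $I_n$, we have $(Wy^*)_n>(Wy^*)_{n\pm1}$ and $(Wy^*)_n>(Wy^*)_{n\pm2}+4^{-n}/2$.
  \item $\int_0^1(p^*)^\T Wy^*\dd\tau=30/31$.
  \item All absolutely continuous $y,v:[0,1]\to\R^5$ satisfy
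  \begin{multline*}
    \int_0^1\left[(p^*)^\T Wy+35\|\dot y-v\|_1+35\dist(\dot v,\Delta)\right]\dd\tau\\
    \ge\frac{30}{31}-35\left(\|y(0)-y^*(0)\|_1+\|v(0)-v^*(0)\|_1\right).
  \end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of (a) and (b).} Summing geometric series gives
\begin{equation*}
  y^*(0)=\frac1{682}\col(96,112,72,40,21),\qquad v^*(0)=-\frac1{31}\col(16,8,4,2,1).
\end{equation*}
On $I_0=(0,1/2)$, we have $y^*(\tau)=y^*(0)+\tau v^*(0)+\tau^2e_0/2$. Therefore $62(Wy^*)_0=168-252\tau$, and the gaps $d_i=62[(Wy^*)_0-(Wy^*)_i]$ are
\begin{equation*}
\begin{array}{ll}
  d_1=(1-2\tau)(125-124\tau),\qquad& d_2=459-1398\tau+1085\tau^2,\\
  d_3=256+260\tau-1085\tau^2,& d_4=4\tau(63-62\tau).
\end{array}
\end{equation*}
Both $d_1$ and $d_4$ are positive on $I_0$. The function $d_2$ decreases there to $d_2(1/2)=125/4>31$. The function $d_3$ is concave, with endpoint values $256$ and $459/4$. This proves (a) for $n=0$.

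Let $S$ be the cyclic shift $Se_i=e_{i+1}$. It commutes with $W$, and $y^*((1+\tau)/2)=Sy^*(\tau)/4$. This gives (a) for all $n$. It also shows that $I_n$ contributes $8^{-n}$ times as much as $I_0$ to the integral in (b), which therefore equals $\frac87\cdot\frac{105}{124}=\frac{30}{31}$.\\

\noindent\textbf{Proof of (c).} Let $Q=(v^*)^\T W(y-y^*)-(y^*)^\T W(v-v^*)$. Since $W^\T=-W$,
\begin{equation}\label{eq:Q}
  \dot Q=(p^*)^\T W(y-y^*)+(v^*)^\T W(\dot y-v)+(Wy^*)^\T(\dot v-p^*)
\end{equation}
almost everywhere. The entries of $Wy^*$ sum to zero and, by (a), $p^*$ selects the largest one. Hence $(Wy^*)^\T(p-p^*)\le0$ for all $p\in\Delta$. Moreover, $\|Wy^*\|_\infty\le35$ and $\|Wv^*\|_\infty\le35$. The last two terms in \eqref{eq:Q} are thus at most $35\|\dot y-v\|_1$ and $35\dist(\dot v,\Delta)$. Integrating, and using (b) and $Q(1)=0$, shows that the integral in (c) is at least $30/31-Q(0)$. The same two norm bounds, applied to $Q(0)$, conclude the proof.
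\end{proof}

\subsection{Main result}

We now add five registers $Y_0,\ldots,Y_4\in\R^6$, also indexed modulo 5, and write $\xi=\col(y,v,Y_0,\ldots,Y_4)\in\R^{40}$. Define
\begin{align}
  \Psi_i&=\Lambda(Y_i,Y_{i+1})+\Gamma\|\dot Y_i\|_1+\Gamma\|\dot Y_{i+1}\|_1,\nonumber\\
  L(\xi,\dot\xi)&=\max_{0\le i\le4}\left\{(Wy)_i+\frac{\Psi_i}{48\Gamma}\right\}+35\|\dot y-v\|_1+35\dist(\dot v,\Delta)-\frac{30}{31}.\label{eq:L}
\end{align}
The function $L$ is polyhedral on $\R^{80}$, does not depend on $\omega$, and satisfies $L(0,0)=-30/31$. The role of the clock is to make step $n$ of the computation count during $I_n$, while leaving one register free to be rewritten. The input word enters only through the computable rational vector
\begin{equation*}
  \xi_\omega=\col(y^*(0),v^*(0),Z_0,Z_1,Z_2,Z_{-2},Z_{-1})\in[-1,1]^{40}.
\end{equation*}

\begin{proposition}\label{prop:var}
Let $\omega$ be an input word.
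\begin{enumerate}[(a)]
  \item If $\omega$ is not halting, then every absolutely continuous $\xi:[0,1]\to\R^{40}$ satisfies
  \begin{equation*}
    \int_0^1L(\xi,\dot\xi)\dd\tau\ge-35\|\xi(0)-\xi_\omega\|_1.
  \end{equation*}
  \item If $\omega$ is halting, then there is a polynomial $\xi$, with $\|\xi\|_\infty\le2$ and $\|\dot\xi\|_\infty\le2$ on $[0,1]$, such that
  \begin{equation*}
    \xi(0)=\xi_\omega,\qquad\dot\xi(1)=0,\qquad L(\xi(1),0)<0,\qquad\int_0^1L(\xi,\dot\xi)\dd\tau<0.
  \end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof of (a).} Let $\bar Y_n=Y_n(\tau_n)$ and $\vartheta_n=\int_{I_n}(\|\dot Y_n\|_1+\|\dot Y_{n+1}\|_1)\dd\tau$. On $I_n$, we have $\|Y_n-\bar Y_n\|_1+\|Y_{n+1}-\bar Y_{n+1}\|_1\le\vartheta_n$. Lemma \ref{lem:step}(b) then gives
\begin{equation*}
  \Lambda(Y_n,Y_{n+1})\ge\ell_{n+1}^\T\bar Y_{n+1}-2\ell_n^\T\bar Y_n-\Gamma\vartheta_n\qquad\text{on }I_n.
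\end{equation*}
The length of $I_n$ is $2^{-n-1}\le1$, and the derivative terms of $\Psi_n$ integrate to $\Gamma\vartheta_n$. Hence
\begin{equation*}
  \int_{I_n}\Psi_n\dd\tau\ge2^{-n-1}\ell_{n+1}^\T\bar Y_{n+1}-2^{-n}\ell_n^\T\bar Y_n.
\end{equation*}
The sequences $\ell_n$ and $\bar Y_n$ are bounded and $\ell_0^\T Z_0=0$, so summing yields
\begin{equation}\label{eq:telescope}
  \sum_{n\ge0}\int_{I_n}\Psi_n\dd\tau\ge-\ell_0^\T Y_0(0)\ge-\Gamma\|Y_0(0)-Z_0\|_1.
\end{equation}
On $I_n$, the maximum in \eqref{eq:L} is at least $(p^*)^\T Wy+\Psi_n/(48\Gamma)$. The claim follows from \eqref{eq:telescope} and Lemma \ref{lem:clock}(c).\\

\noindent\textbf{Proof of (b).} Define $\xi^*$ as follows. Its clock components are $y^*$ and $v^*$. At time $\tau_n$, its registers are $Y_k=Z_k$ for $k=n-2,\ldots,n+2$. They are affine on each $I_n$ and vanish at $\tau=1$. On $I_n$, only $Y_{n+3}=Y_{n-2}$ changes, from $Z_{n-2}$ to $Z_{n+3}$. All register entries lie in $[0,\kappa^n]$ there, and their derivatives are bounded by $2^{n+1}\kappa^n\le2\cdot4^{-n}$. Thus $\xi^*$ is Lipschitz, with $\xi^*(0)=\xi_\omega$, $\xi^*(1)=0$, $\|\xi^*\|_\infty\le1$ and $\|\dot\xi^*\|_\infty\le2$.

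On $I_n$, Lemma \ref{lem:step} gives
\begin{equation*}
  \Psi_k=\Lambda(Z_k,Z_{k+1})\le0\quad(k=n-1,n,n+1),\qquad \Psi_{n\pm2}\le12\Gamma\kappa^n+12\Gamma4^{-n}\le24\Gamma4^{-n}.
\end{equation*}
By Lemma \ref{lem:clock}(a), the four terms with $i\not\equiv n$ in the maximum in \eqref{eq:L} are strictly smaller than $(Wy^*)_n$. The remaining term is at most $(Wy^*)_n$, and strictly smaller if $r_{\sigma_n}=1$. By Lemma \ref{lem:rewrite}, this occurs for some $n\ge0$. The two penalty terms in \eqref{eq:L} vanish, so Lemma \ref{lem:clock}(b) gives $\int_0^1L(\xi^*,\dot\xi^*)\dd\tau<0$.

Finally, approximate $\dot\xi^*$ in $L_1$ by continuous functions that take values in $[-2,2]^{40}$ and vanish at $1$, and approximate these by their Bernstein polynomials. Integrating from $\xi_\omega$ gives polynomials that converge uniformly to $\xi^*$ and whose derivatives converge in $L_1$. Since $L$ is Lipschitz and $L(0,0)<0$, a sufficiently close approximation has all the stated properties.
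\end{proof}

The boundary condition and the integral can both be absorbed into one extra unknown, which gives the main result.

\begin{theorem}\label{th:main}
There exist an integer $q$, matrices $G,H\in\Q^{q\times41}$ and a computable map $\omega\mapsto b_\omega\in\Q^q$ such that, for every input word $\omega$, the following statements are equivalent:
\begin{enumerate}[(a)]
  \item The word $\omega$ is halting.
  \item There is a polynomial $\eta$ with $G\eta+H\dot\eta<b_\omega$, $\|\eta\|_\infty\le1/10$ and $\|\dot\eta\|_\infty\le1/10$ everywhere on $[0,1]$.
  \item There is an absolutely continuous $\eta$ with $G\eta+H\dot\eta<b_\omega$ almost everywhere on $[0,1]$.
\end{enumerate}
In particular, the feasibility of \eqref{eq:LDI} is undecidable, even when $b$ is the only input.
\end{theorem}
\begin{proof}
Let $\bar L$ be a rational upper bound for $|L|$ on $[-2,2]^{80}$ and let $N=\bar L+2800$. With a scalar unknown $c$, consider
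\begin{equation}\label{eq:three}
  L(\xi,\dot\xi)+N<\dot c,\qquad 35\|\xi-\xi_\omega\|_1<c,\qquad c<N.
\end{equation}
All functions involved are polyhedral. In the variable $\eta=\col(\xi,c)/(20N)$, these conditions therefore take the form \eqref{eq:LDI}, and only the right-hand side depends on $\omega$. Statement (b) clearly implies (c).\\

\noindent\textbf{Proof that (a) implies (b).} Take $\xi$ from Proposition \ref{prop:var}(b). Let $l=L(\xi,\dot\xi)$ and $2\delta=\min\{1,-\int_0^1l\dd\tau\}$. Choose a polynomial $c$ with $c(0)=\delta$ and $l+N<\dot c<l+N+\delta$ on $[0,1]$. The first inequality in \eqref{eq:three} holds by construction. The second holds at $\tau=0$, and it persists because $\dot c>2800\ge35\|\dot\xi\|_1$. The third holds because $c$ is increasing and $c(1)<2\delta+\int_0^1l\dd\tau+N\le N$. All entries of $\xi,\dot\xi,c,\dot c$ are bounded by $2N$, which gives the bounds on $\eta$.\\

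\noindent\textbf{Proof that (c) implies (a).} By continuity, $c(0)\ge35\|\xi(0)-\xi_\omega\|_1$ and $c(1)\le N$. Integrating the first inequality in \eqref{eq:three} gives
\begin{equation*}
  \int_0^1L(\xi,\dot\xi)\dd\tau<c(1)-c(0)-N\le-35\|\xi(0)-\xi_\omega\|_1.
\end{equation*}
By Proposition \ref{prop:var}(a), $\omega$ is halting.
\end{proof}

\section{Control with hybrid $L_\infty\times\ell_\infty$-performance under dwell-time constraints}\label{sec:perf}

The design conditions for positive systems have a special structure, so their undecidability is not an immediate consequence of Theorem \ref{th:main}. In this section, we realize the construction within that structure and then examine what it implies for relaxations.

\subsection{Preliminaries}

Consider the impulsive system with constant matrices
\begin{equation}\label{eq:syst}
\begin{array}{rclcrcl}
  \dot x(t)&=&Ax(t)+B_cu(t)+E_cw_c(t),&\quad& z_c(t)&=&C_cx(t)+D_cu(t),\\
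  x(t_k^+)&=&Jx(t_k)+E_dw_d(k),&& z_d(k)&=&C_dx(t_k).
\end{array}
\end{equation}
The first line holds on the intervals $(t_k,t_{k+1}]$, $k\ge0$, and the second for $k\ge1$, with $t_0=0$ and $x(0^+)=x_0$. This is a special case of the model in \cite{Briat}. The dwell-times $T_k=t_{k+1}-t_k$ satisfy a \emph{constant}, \emph{range} or \emph{minimum} dwell-time constraint if $T_k=\bar T$, $T_k\in[T_{\min},T_{\max}]$ or $T_k\ge\bar T$, respectively, for all $k$.

The system is \emph{positive} if $A$ is Metzler and $E_c,C_c,J,E_d,C_d$ are nonnegative. A timer-dependent feedback $u(t_k+\tau)=K(\tau)x(t_k+\tau)$ \emph{preserves positivity} if $A+B_cK(\tau)$ is Metzler and $C_c+D_cK(\tau)\ge0$ for all $\tau$. Our lower bounds apply to a much larger class of controllers.

\begin{define}
A \emph{control law} is any rule that assigns a locally integrable input $u$ to the initial state, the disturbances and the impulse sequence. It is \emph{nonanticipative} if $u$ on $[0,t]$ depends only on $x_0$ and on the disturbances and impulse times before $t$. Its \emph{hybrid $L_\infty\times\ell_\infty$-gain} under a dwell-time constraint is the supremum of $\max\{\|z_c\|_{L_\infty},\|z_d\|_{\ell_\infty}\}$ for $x_0=0$, over all admissible impulse sequences and all disturbances with entries in $[-1,1]$.
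\end{define}

We recall the design conditions of \cite[Sections 3.2 and 4.2]{Briat}. They are written with strict inequalities and with the sign of $\dot X$ that follows from the analysis conditions there. Only their sufficiency will be used.

\begin{proposition}[\cite{Briat}]\label{prop:briat}
Let \eqref{eq:syst} be positive. Assume that there exist a continuously differentiable diagonal matrix $X(\tau)$ with positive diagonal, a continuous matrix $U(\tau)$ and a scalar $\alpha$ such that, for all $\tau\in[0,\bar T]$,
\begin{equation}\label{eq:design}
\begin{array}{rcl}
  AX(\tau)+B_cU(\tau)+\alpha I&\ge&0,\\
  C_cX(\tau)+D_cU(\tau)&\ge&0,\\
  \big(-\dot X(\tau)+AX(\tau)+B_cU(\tau)\big)\one+E_c\one&<&0,\\
  \big(JX(\bar T)-X(0)\big)\one+E_d\one&<&0,\\
  \big(C_cX(\tau)+D_cU(\tau)\big)\one&<&\gamma\one,\\
  C_dX(\bar T)\one&<&\gamma\one.
\end{array}
\end{equation}
Then $K=UX^{-1}$ preserves positivity. Under constant dwell-time $\bar T$, the closed-loop system is exponentially stable and has a hybrid $L_\infty\times\ell_\infty$-gain smaller than $\gamma$.
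\end{proposition}

We represent each signed variable by two nonnegative states. Let $B=\col(I_{41},-I_{41})$. Given a rational triple $(G,H,b)$, where $G$ and $H$ have 41 columns, set
\begin{equation}\label{eq:flow}
\begin{gathered}
  A=-I_{82},\qquad B_c=B,\qquad E_c=\one,\\
  C_c=\frac1{82}(\one-\epsilon b)\one^\T+\frac\epsilon2(G-H)B^\T,\qquad D_c=\epsilon H.
\end{gathered}
\end{equation}
Here $\epsilon>0$ is a rational number so small that $C_c+D_cK\ge0$ for all $K$ with entries in $[-2,2]$. Such a number can be computed, since every entry of $C_c+D_cK$ is $1/82+O(\epsilon)$.

\begin{lemma}\label{lem:real}
The flow \eqref{eq:flow} has the following properties:
\begin{enumerate}[(a)]
  \item Let $w_c\equiv1$. For every input $u$, a state of the form $x=h\one+B\eta$ with $h\in\R$ keeps this form along the flow, with $\dot h=1-h$, $\dot\eta=u-\eta$ and
  \begin{equation}\label{eq:output}
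    z_c=h(\one-\epsilon b)+\epsilon(G\eta+H\dot\eta).
  \end{equation}
  \item Let $\eta$ be continuously differentiable with $\|\eta\|_\infty\le1/2$ and $\|\dot\eta\|_\infty\le1/2$. Define
  \begin{equation*}
    \zeta=\one+B\eta,\qquad\phi=(3\eta+\dot\eta)/2,\qquad K=\begin{bmatrix}\diag(\phi-\one)&\diag(\phi+\one)\end{bmatrix}.
  \end{equation*}
  Then $K$ preserves positivity, the columns of $A+BK$ sum to $-1$, and
  \begin{equation*}
    \dot\zeta=(A+BK)\zeta+E_c,\qquad(C_c+D_cK)\zeta=\one+\epsilon(G\eta+H\dot\eta-b).
  \end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) follows by substitution, using $B^\T\one=0$ and $B^\T B=2I$. In (b), $\|\phi\|_\infty\le1$. The entries of $K$ thus lie in $[-2,2]$, and the off-diagonal blocks $\diag(\one\pm\phi)$ of $BK$ are nonnegative. The column sums follow from $\one^\T B=0$. Finally, $K\zeta=2\phi-2\eta=\eta+\dot\eta$, so (a) with $h=1$ gives the two identities.
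\end{proof}

\subsection{Constant, range and minimum dwell-time}

\begin{theorem}\label{th:perf}
From an input word $\omega$, one can compute a positive system \eqref{eq:syst} with rational matrices, 82 states, scalar disturbances, $A=-I$ and $J=0$, in which only $E_d$ depends on $\omega$, such that the following statements are equivalent:
\begin{enumerate}[(a)]
  \item The word $\omega$ is halting.
  \item The conditions \eqref{eq:design} with $\bar T=\gamma=1$ have a polynomial solution.
  \item There is a polynomial matrix $K$ such that the gain $K(\min\{\tau,1\})$ preserves positivity and achieves uniform exponential stability and a hybrid $L_\infty\times\ell_\infty$-gain smaller than one under minimum dwell-time $1$.
  \item Some control law achieves a hybrid $L_\infty\times\ell_\infty$-gain smaller than one under constant dwell-time $1$.
\end{enumerate}
Consequently, it is undecidable whether a gain smaller than one is achievable. This holds under constant dwell-time $1$, any range dwell-time $[1,T_{\max}]$ and minimum dwell-time $1$, and for every class of control laws containing the feedbacks of the form in (c).
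\end{theorem}
\begin{proof}
Let $R=2\bar L+4$, $\eta=\col(\xi,c)/R$ and $\eta_\omega=\col(\xi_\omega,0)/R$. Write $L(\xi,\dot\xi)-\dot c$ as the largest entry of $G_0\eta+H_0\dot\eta-b_0$, for a fixed rational triple $(G_0,H_0,b_0)$. Take the flow \eqref{eq:flow} of this triple, together with
\begin{equation*}
  J=0,\qquad E_d=\one+B\eta_\omega>0,\qquad C_dx=x_{41}.
\end{equation*}
Statement (b) implies (d) by Proposition \ref{prop:briat}, and (c) clearly implies (d).\\

\noindent\textbf{Proof that (d) implies (a).} Apply $w_c\equiv1$ and $w_d\equiv1$. Since $x(1^+)=E_d$, Lemma \ref{lem:real}(a) gives $x(1+\tau)=\one+B\eta(\tau)$ on $(0,1]$, where $\eta$ is absolutely continuous and $\eta(0)=\eta_\omega$. By \eqref{eq:output}, the bound $z_c\le\one$ means that $L(\xi,\dot\xi)\le\dot c$ almost everywhere. The bound $z_d(2)<1$ means that $c(1)<0$. As $c(0)=0$, we get $\int_0^1L(\xi,\dot\xi)\dd\tau<0$ with $\xi(0)=\xi_\omega$. By Proposition \ref{prop:var}(a), $\omega$ is halting.\\

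\noindent\textbf{Proof that (a) implies (c).} Take $\xi$ from Proposition \ref{prop:var}(b) and let $l=L(\xi,\dot\xi)$. Both $l(1)$ and $\int_0^1l\dd\tau$ are negative. For small $\delta\in(0,1)$ and large $j$, the continuous function
\begin{equation*}
  \tau\mapsto\max\{l(\tau)+\delta,\,-j(1-\tau)\}
\end{equation*}
vanishes at $1$, has a negative integral and is bounded in absolute value by $\bar L+1$. Let $\dot c$ be a Bernstein polynomial of this function of sufficiently high degree, and let $c(0)=0$. Then $\dot c>l$ on $[0,1]$, $\dot c(1)=0$ and $c(1)<0$.

The polynomial $\eta=\col(\xi,c)/R$ satisfies $\dot\eta(1)=0$. Extend it by $\eta(\tau)=\eta(1)$ for $\tau>1$. The extension is continuously differentiable and meets the bounds in Lemma \ref{lem:real}(b). That lemma provides $\zeta$ and a positivity-preserving gain $K$ that is polynomial on $[0,1]$ and constant afterwards. Because $A+BK$ is Metzler with column sums $-1$ and $J=0$, the undisturbed closed-loop system satisfies $\|x(t)\|_1\le e^{-t}\|x_0\|_1$, and its state vanishes after the first jump.

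Now let $x_0=0$ and let the disturbances be bounded by one. We have $|x(t_k^+)|\le E_d=\zeta(0)$ componentwise for all $k\ge0$. By positivity, $|x(t_k+\tau)|\le\zeta(\tau)$. Since every dwell-time is at least one,
\begin{equation*}
  |z_c(t_k+\tau)|\le\one+\epsilon\big(G_0\eta(\tau)+H_0\dot\eta(\tau)-b_0\big)<\one,\qquad|z_d(k)|\le1+c(1)/R<1.
\end{equation*}
The first bound is continuous in $\tau$ and constant for $\tau\ge1$. The gain is therefore smaller than one.\\

\noindent\textbf{Proof that (a) implies (b).} With the same $\zeta$ and $K$, take the polynomials $X=(1+\delta')\diag(\zeta)$ and $U=KX$ on $[0,1]$, where $\delta'>0$. The first two conditions in \eqref{eq:design} hold for large $\alpha$. The left-hand sides of the third and fourth equal $-\delta'E_c<0$ and $-\delta'E_d<0$. The last two hold for small $\delta'$.
\end{proof}

\subsection{Computational considerations}

Sum of squares relaxations of timer-dependent linear programs are asymptotically exact \cite[Section 3.6]{Briat}. For the design conditions, the degree at which they succeed cannot be bounded in advance.

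\begin{corollary}\label{cor:degree}
There is no computable function $f$ such that every feasible instance of \eqref{eq:design}, with rational data of bit size $s$ and $\bar T=\gamma=1$, has a polynomial solution of degree at most $f(s)$. This remains true for the systems of Theorem \ref{th:perf}, although all their feasible instances have polynomial solutions.
\end{corollary}
\begin{proof}
For these systems, feasibility implies statement (d) of Theorem \ref{th:perf}, and hence (a) and (b). The existence of a polynomial solution of a given degree is a first-order sentence over the reals with rational coefficients, so it is decidable \cite{Tarski}. Testing the degree $f(s)$ would decide whether $\omega$ is halting.
\end{proof}

This argument does not depend on how polynomial positivity is certified. The next elementary estimate shows where the difficulty in \eqref{eq:LDI} lies: a degree bound does exist once a margin and a slope bound are prescribed.

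\begin{proposition}\label{prop:margin}
Let $\eta$ be absolutely continuous, with $\|\dot\eta\|_\infty\le R$ and $G\eta+H\dot\eta\le b-\mu\one$ almost everywhere on $[0,1]$, for some $R,\mu>0$. Then its Bernstein polynomial of any degree $d>R\|G\|_\infty/(2\mu)$ solves \eqref{eq:LDI}.
\end{proposition}
\begin{proof}
Let $m_j$ and $m_j'$ be the means of $\eta$ and $\dot\eta$ over $[j/d,(j+1)/d]$, so that $Gm_j+Hm_j'\le b-\mu\one$. Let $\varphi_0,\ldots,\varphi_{d-1}$ be the Bernstein basis of degree $d-1$. The Bernstein polynomial of degree $d$ and its derivative are
\begin{equation*}
  \sum_j\varphi_j(\tau)\left[(1-\tau)\eta\left(\tfrac jd\right)+\tau\eta\left(\tfrac{j+1}d\right)\right]\qquad\text{and}\qquad\sum_j\varphi_j(\tau)m_j'.
\end{equation*}
Each bracket is within $R/(2d)$ of $m_j$ in the $\infty$-norm. The claim follows because the $\varphi_j$ are nonnegative and sum to one.
\end{proof}

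One can therefore distinguish infeasible instances from those that are feasible with a given margin and slope bound. Combined with Theorem \ref{th:main}(b), this shows that the margins of the solutions found there have no positive computable lower bound.

\section{Stabilization under range dwell-time}\label{sec:stab}

Under range dwell-time, uncertainty in the impulse times can play the role of the performance output. In the construction below, one dwell-time selects a value of $\tau$ in \eqref{eq:LDI} and the next one selects a row. The result concerns stabilizability itself, and no sufficient condition is involved.

We use the following fact here and in Section \ref{sec:switched}. If the values and slopes at both ends of a unit interval are bounded by $1/10$, then their cubic Hermite interpolant is bounded by $1/8$ and its derivative by $1/2$.

\begin{theorem}\label{th:stab}
There exist a rational Metzler matrix $A$, a rational matrix $B_c$ and a computable map $\omega\mapsto J_\omega$ into the nonnegative rational matrices such that, for the system
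\begin{equation*}
  \dot x=Ax+B_cu,\qquad x(t_k^+)=J_\omega x(t_k),\qquad T_k\in[1,2],
\end{equation*}
the following statements are equivalent:
\begin{enumerate}[(a)]
  \item The word $\omega$ is halting.
  \item A positivity-preserving polynomial gain $K(\tau)$ makes the system uniformly exponentially stable.
  \item Some nonanticipative control law ensures that $x(t)\to0$ for all initial states and all admissible impulse sequences.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $q,G,H,b_\omega$ from Theorem \ref{th:main}. Choose distinct rationals $\lambda_1,\ldots,\lambda_q$ in $[1/7,1/3]\subset(e^{-2},e^{-1})$, and let $\psi_i(\lambda)=\prod_{j\ne i}(\lambda-\lambda_j)^2$. These polynomials have degree $d=2q-2$, are nonnegative, and have no common zero. Let $\Theta$ be the rational matrix whose $i$th column lists the coefficients of $\psi_i$ in the Bernstein basis of degree $d$.

The state consists of $x_1,x_2\in\R^{82}$ and $s=\col(s_0,\ldots,s_d)$. The flow is
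\begin{equation*}
  \dot x_1=x_2-x_1,\qquad\dot x_2=Bu,\qquad\dot s_0=0,\qquad\dot s_j=j(s_{j-1}-s_j),\quad1\le j\le d.
\end{equation*}
The last block is uncontrolled, and differentiation shows that its solution is
\begin{equation}\label{eq:death}
  s_j(\tau)=\sum_{i=0}^j\binom ji e^{-i\tau}(1-e^{-\tau})^{j-i}s_i(0).
\end{equation}
With $h=\one^\T(x_1+x_2)/164$, the jump map is
\begin{equation*}
  x_1^+=x_2^+=s_d\one,\qquad s^+=h\one+\epsilon\Theta\left[\tfrac12(G-H)B^\T x_1+\tfrac12HB^\T x_2-hb_\omega\right].
\end{equation*}
It is linear, and it is nonnegative for a sufficiently small computable rational $\epsilon>0$.

Suppose that $x_1=x_2=h_k\one$ at $t_k^+$, with $h_k\ne0$. For any input, the states at time $t_k+\tau$ then have the form
\begin{equation*}
  x_1=h_k(\one+B\eta),\qquad x_2=h_k\big(\one+B(\eta+\dot\eta)\big),
\end{equation*}
where $\eta$ is continuously differentiable and $\eta(0)=\dot\eta(0)=0$. Let $g=G\eta+H\dot\eta-b_\omega$. The next jump gives $s^+=h_k(\one+\epsilon\Theta g(T_k))$. By \eqref{eq:death}, the jump after it gives $x_1=x_2=h_{k+2}\one$, where
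\begin{equation}\label{eq:twostep}
  h_{k+2}=h_k\left(1+\epsilon\sum_{i=1}^q\psi_i(e^{-T_{k+1}})g_i(T_k)\right).
\end{equation}
This holds whatever the input is on $(t_{k+1},t_{k+2}]$. Statement (b) clearly implies (c).\\

\noindent\textbf{Proof that (a) implies (b).} Shift the solution in Theorem \ref{th:main}(b) to $[1,2]$, and extend it to $[0,1]$ by Hermite interpolation with zero value and slope at $0$. Replace the derivative of the resulting function by a Bernstein polynomial of high degree on $[0,2]$, and integrate from zero. This gives a polynomial $\eta$ with $\eta(0)=\dot\eta(0)=0$ and $g<0$ on $[1,2]$, for which $\rho=\eta+\dot\eta$ satisfies $\|\rho\|_\infty\le3/4$ on $[0,2]$. Set
\begin{equation*}
  \phi=\alpha\rho+\dot\rho/2,\qquad u=\begin{bmatrix}\diag(\phi-\alpha\one)&\diag(\phi+\alpha\one)\end{bmatrix}x_2.
\end{equation*}
For large $\alpha$, we have $\|\phi\|_\infty\le\alpha$, so the closed-loop flow matrix is Metzler. At $x_2=\one+B\rho$, the input is $2\phi-2\alpha\rho=\dot\rho$. The feedback therefore produces this same $\eta$ after every jump.

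After each jump, $x_1=x_2=h_k\one$ for some scalar $h_k$, and by linearity \eqref{eq:twostep} holds also when $h_k=0$. The factor in \eqref{eq:twostep} is nonnegative by positivity. It is continuous and smaller than one on $[1,2]^2$, so $h_k$ decays geometrically at a uniform rate. On $(t_{k+1},t_{k+2}]$, the whole state is bounded by a constant times $|h_k|+|h_{k+1}|$. Since the dwell-times are bounded, uniform exponential stability follows.\\

\noindent\textbf{Proof that (c) implies (a).} Let $\omega$ be nonhalting and fix a nonanticipative control law. Start from $x_1=x_2=\one$ and $s=0$, so that $h_0=1$. Suppose that the impulse times up to $t_k$ have been chosen, with $k$ even and $h_k\ge1$. Consider the function $\eta$ that the law produces on $[0,2]$ when $T_k=2$. By Theorem \ref{th:main}, $g_i(\theta)\ge0$ for some $i$ and some $\theta\in[1,2]$. Choose $T_k=\theta$, which does not change $\eta$ on $[0,\theta]$ because the law is nonanticipative. Then choose $T_{k+1}=-\ln\lambda_i\in[1,2]$. Only the $i$th term remains in \eqref{eq:twostep}, so $h_{k+2}\ge h_k$. By induction, we obtain an admissible sequence along which $x$ does not tend to zero.
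\end{proof}

\section{Control with $L_\infty$-performance of linear positive switched systems}\label{sec:switched}

Jumps in the state are not needed for undecidability. It is enough that the output of a time-invariant positive system be monitored during every second unit interval. Consider
\begin{equation}\label{eq:switched}
  \dot x=-x+Bu+\one w,\qquad
  z(t)=\begin{cases}C_cx(t)+D_cu(t),&t\in(2k,2k+1],\\0,&t\in(2k+1,2k+2],\end{cases}
\end{equation}
where $k\ge0$ and $(C_c,D_c)$ is given by \eqref{eq:flow} for the triple $(G,H,b_\omega)$ of Theorem \ref{th:main}. This is a positive switched system with two modes and constant dwell-time $1$.

\begin{theorem}\label{th:switched}
For the system \eqref{eq:switched}, the following statements are equivalent:
\begin{enumerate}[(a)]
  \item The word $\omega$ is halting.
  \item Mode-dependent gains that are polynomial in the timer and preserve positivity achieve exponential stability and an $L_\infty$-gain smaller than one.
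  \item Some control law achieves an $L_\infty$-gain smaller than one.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (b) clearly implies (c).\\

\noindent\textbf{Proof that (a) implies (b).} Extend the solution in Theorem \ref{th:main}(b) to a continuously differentiable $2$-periodic function by Hermite interpolation on $[1,2]$. Lemma \ref{lem:real}(b) gives a gain of the required form, and its column sums give exponential stability. If $x_0=0$ and $|w|\le1$, then $|x|\le\zeta$ by positivity. In the first mode, we thus have $|z|\le\one+\epsilon(G\eta+H\dot\eta-b_\omega)$. This bound is uniformly smaller than one by compactness and periodicity.\\

\noindent\textbf{Proof that (c) implies (a).} Let $\gamma<1$ be the gain and apply $w\equiv1$. Lemma \ref{lem:real}(a) holds with $h=1-e^{-t}$. Almost everywhere in the first mode, \eqref{eq:output} gives
\begin{equation*}
  \epsilon(G\eta+H\dot\eta-b_\omega)\le(\gamma-1)\one+e^{-t}(\one-\epsilon b_\omega).
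\end{equation*}
The right-hand side is negative on $[2k,2k+1]$ for large $k$. Statement (c) of Theorem \ref{th:main} therefore holds, and $\omega$ is halting.
\end{proof}

\section{Conclusion}

Strict feasibility of linear differential inequalities with constant rational coefficients is undecidable on the unit interval. This carries over to hybrid $L_\infty\times\ell_\infty$ design for positive impulsive systems, to their stabilization under range dwell-time, and to $L_\infty$ design for periodically switched positive systems. An exact convex formulation on a compact timer interval, even with an asymptotically exact hierarchy of relaxations, thus need not yield a decision procedure. A method that always terminates must allow a tolerance, as in Proposition \ref{prop:margin}, or restrict the class of systems.

The construction uses a fixed but very large number of inequalities, and we have not tried to minimize the dimensions. It does not settle the performance problem for systems with few states or a single output. It also leaves open the design problem for the hybrid $L_1\times\ell_1$-gain, and stabilization without a performance objective under constant or minimum dwell-time.

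\end{document}
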